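Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Sharp Condition-Number Threshold for Descent in a Truncated Three-Term Conjugate Gradient Method and a Counterexample to Its Global Convergence

The BZAU+ conjugate gradient (CG) method of Baluch, Salleh, Alhawarat, and Roslan has parameters $1\le\eta<\mu$. It replaces a negative CG coefficient by zero but leaves the coefficient of the third term unchanged. We determine the largest condition number $\kappa^*(\eta)$ for which it is a descent method on all uniformly convex functions with Lipschitz gradient. Up to $\kappa^*(\eta)$, all step sizes give descent directions and Wolfe steps give linear convergence. For every larger condition number and all Wolfe constants with $\rho<1/2$, some strong Wolfe steps on a smooth function of two variables lead to an ascent direction. For the recommended value $\eta=1$ the threshold is $17+12\sqrt2$, and this failure is possible on every positive definite quadratic with a larger condition number. Without convexity, even descent does not imply convergence. For all parameters and Wolfe constants, we construct a smooth function of three variables with bounded level sets and a strong Wolfe run in which every direction is a descent direction while the gradients stay away from zero.

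## 1. Introduction

CG methods solve the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
using the gradient $g=\nabla f$ and a few stored vectors. The iteration is
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$
with $d_0=-g_0$. In a two-term method $d_k=-g_k+\beta_kd_{k-1}$. With $y_{k-1}=g_k-g_{k-1}$, two classical choices are
$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2} \tag{3}$$
(Hestenes and Stiefel [1]; Polak and Ribière [2] and Polyak [3]). For constants $0<\rho<\sigma<1$, the Wolfe conditions are
$$f(x_{k+1})\le f(x_k)+\rho\, g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{4}$$
and the strong Wolfe conditions also require
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{5}$$

Powell [4] showed that PRP can cycle on a nonconvex function. Gilbert and Nocedal [5] obtained convergence by replacing $\beta_k$ with $\max\{\beta_k,0\}$, assuming sufficient descent. Dai et al. [6] showed that plain descent is enough for such two-term methods with strong Wolfe steps. Descent itself is not automatic: an example of Dai, reported in [7], shows that PRP can produce an ascent direction on a uniformly convex function.

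The three-term methods of Zhang, Zhou, and Li [8, 9] enforce $g_k^Td_k=-\|g_k\|^2$ for all step sizes. In the methods of Narushima, Yabe, and Ford [10] and of Sun and Liu [11], both correction terms carry the factor $\beta_k$, so truncation preserves this identity. Baluch et al. [12] proposed a three-term method, BZAU, with a two-parameter denominator, and proved its convergence for uniformly convex functions. For their nonconvex analysis and their experiments they use a variant, BZAU+, in which only one of the two coefficients is truncated.

We find how far the convergence theory can be carried for BZAU+.

1. On uniformly convex functions, descent is guaranteed exactly up to the condition number $\kappa^*(\eta)$ given in (11) (Theorems 4 and 7). The threshold does not depend on $\mu$. When $\rho<1/2$, no tightening of the tolerance $\sigma>0$ raises it.
2. For $\eta=1$ and $\rho<1/2$, every positive definite quadratic beyond the threshold admits a strong Wolfe run in which $d_3$ is an ascent direction (Theorem 8).
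3. The nonconvex convergence theorem [12, Theorem 6] fails for BZAU+ even if every direction is a descent direction (Theorem 10). Thus the conclusion of [6] does not extend to this method. Enforcing sufficient descent restores convergence (Theorem 11).

The negative results concern step sizes permitted by (4) and (5), rather than a particular line search routine.

The closest quantitative work is that of Das Gupta et al. [13]. They bound $\|d_k\|/\|g_k\|$ for PRP with exact line search and construct worst cases with the interpolation theorem of Taylor, Hendrickx, and Glineur [14]. Lemma 2(a) extends their bound, and we use the same interpolation theorem. Our nonconvex example follows Powell's idea [4] of prescribing the iterates and gradients first. Diao [15] recently gave counterexamples for HS and BFGS under arbitrary Wolfe constants, but with unbounded level sets, which [12] excludes.

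Section 2 gives the formulas and Section 3 the algorithm. Sections 4 and 5 treat convex and nonconvex functions. Section 6 lists values of the threshold.

## 2. Motivation and Formula

Throughout, $1\le\eta<\mu$ and norms are Euclidean. Formulas (17)–(19) of [12] give
$$D_k=-\eta g_{k-1}^Td_{k-1}+\mu|g_k^Td_{k-1}|, \tag{6}$$
$$\beta_k^+=\frac{\max\{g_k^Ty_{k-1},0\}}{D_k},\qquad \theta_k=\frac{g_k^Td_{k-1}}{D_k}, \tag{7}$$
$$d_k=-g_k+\beta_k^+d_{k-1}-\theta_ky_{k-1}. \tag{8}$$
Algorithm 1.1 of [12] is printed without the maximum, and its uniformly convex theorem concerns that version. We do not dispute that theorem. The proofs of Lemma 5 and Theorem 6 of [12] use $\beta_k^+$, as do its experiments according to its Section 5.

Call the update *truncated* if $g_k^Ty_{k-1}\le0$. From (8),
$$g_k^Td_k=-\|g_k\|^2-\theta_k\min\{g_k^Ty_{k-1},0\}. \tag{9}$$
The nonconvex proof in [12] uses (9) without its last term. That term can change the sign. For $(\eta,\mu)=(1,2)$, the gradients $g_0=(-1,0)$, $g_1=(0,4)$, and $g_2=(0.1,0.1)$ give $d_1=(16,-4)$, $\theta_2=3/46$, and $g_2^Td_2=11/2300>0$.

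The question is which functions allow such gradients. The answer involves two constants,
$$b=\eta+\sqrt{\eta^2-1},\qquad c=2\sqrt{\eta(\eta+1)}, \tag{10}$$
through the formula
$$\kappa^*(\eta)=\Big(\Lambda^*+\sqrt{1+(\Lambda^*)^2}\Big)^2,\qquad \Lambda^*=\max\{c,\eta b\}. \tag{11}$$
Both constants are tangents of the angle between $d_k$ and $-g_k$. Once this tangent exceeds $b$, truncated updates can increase it further. Once it exceeds $c$, one truncated update can produce ascent.

## 3. Algorithm BZAU+

*Step 0.* Choose $x_0$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* If $k\ge1$, form $d_k$ from (6)–(8).

*Step 3.* Choose $\alpha_k>0$ satisfying (4), and form $x_{k+1}$ from (2).

*Step 4.* Increase $k$ by one and return to Step 1.

If $f$ is convex and $g_k^Td_k>0$, no positive step satisfies (4), and the algorithm breaks down. A positive stopping tolerance does not remove our examples, since replacing $f(x)$ by $M^2f(x/M)$ multiplies all iterates and gradients by $M$.

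When discussing one update, we write $g,d,g_+,d_+,y,D,\theta$ for $g_{k-1},d_{k-1},g_k,d_k,y_{k-1},D_k,\theta_k$. If $g^Td<0$, put
$$\tau=\frac{g_+^Td}{-g^Td},\qquad\text{so that}\qquad \theta=\frac{\tau}{\eta+\mu|\tau|}. \tag{12}$$
Multiplying $d$ by a positive number does not change $d_+$. Multiplying both gradients by a positive number multiplies $d_+$ by that number.

The *tangent* of a descent direction $d$ is the tangent of its angle with $-g$. We write $t$ and $t_+$ for the tangents of $d$ and $d_+$.

## 4. Descent and Global Convergence for Uniformly Convex Functions

*Definition 1.* For $0<m<L$, let $\mathcal F_{m,L}$ consist of the functions with $L$-Lipschitz gradient for which $f-\frac m2\|\cdot\|^2$ is convex. Put
$$\kappa=\frac Lm,\qquad K=\frac{\kappa+1}{2\sqrt\kappa},\qquad \Lambda=\frac{\kappa-1}{2\sqrt\kappa}. \tag{13}$$

Then $K^2=1+\Lambda^2$ and $\kappa=(K+\Lambda)^2$. In particular, $\kappa\le\kappa^*(\eta)$ if and only if $\Lambda\le\Lambda^*$.

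A step $s$ and its gradient difference $y$ satisfy $(L+m)s^Ty\ge\|y\|^2+mL\|s\|^2$ [16, Theorem 2.1.12]. The arithmetic–geometric mean inequality and $\mu>\eta$ therefore give, for a descent direction $d$,
$$\|d\|\|y\|\le K\,d^Ty,\qquad D\ge\eta\, d^Ty>0. \tag{14}$$
The inequality $D\ge\eta\,d^Ty$ is strict if $g_+^Td\ne0$.

**Lemma 2.** *Let $f\in\mathcal F_{m,L}$, $g^Td<0$, and $g_+\ne0$. For any positive step size:*

*(a) if the update is not truncated, then $g_+^Td_+=-\|g_+\|^2$ and $t_+\le\Lambda/\eta$;*

*(b) if it is truncated and $\Lambda\le c$, then $g_+^Td_+<0$;*

*(c) in every case, $\|d_+\|\le(1+K/\eta)\|g_+\|$.*

*Proof.* Without truncation, $d_+=-g_++Wg_+$, where $W=(dy^T-yd^T)/D$ is skew-symmetric. By (14),
$$\|W\|=\frac{\sqrt{\|d\|^2\|y\|^2-(d^Ty)^2}}{D}\le\frac\Lambda\eta .$$
This proves (a), and (c) in this case.

With truncation, $d_+=-g_+-(d^Tg_+)y/D$, and (c) follows from (14). The eigenvalues of $(dy^T+yd^T)/2$ are at least $(d^Ty-\|d\|\|y\|)/2$. Hence
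$$-g_+^Td_+\ge\Big(1-\frac{(K-1)\,d^Ty}{2D}\Big)\|g_+\|^2. \tag{15}$$
The condition $\Lambda\le c$ means $K\le2\eta+1$. So the right side is positive if $g_+^Td\ne0$. If $g_+^Td=0$, then $d_+=-g_+$. □

The next estimate uses no property of $f$. Normalize $\|g\|=1$ and $d=-g+z$, where $z\perp g$ and $\|z\|=t$. Write $g_+=Rv$ with $R>0$, $\|v\|=1$, and $v^Tg=\cos\psi$, where $\psi\in[0,\pi]$. The update is truncated exactly when $R\le\cos\psi$. In that case $\tau=R(v^Tz-\cos\psi)$ and
$$d_+=R(1+\theta)(-v+\xi g),\qquad \xi=\frac{v^Tz-\cos\psi}{\eta+\mu|\tau|+\tau}. \tag{16}$$
Here $1+\theta>0$, and the denominator of $\xi$ is at least $\eta$. The vector $-v+\xi g$ has component $1-\xi\cos\psi$ along $-v$. Its orthogonal component has length $|\xi|\sin\psi$.

**Lemma 3.** *If $d$ is a descent direction with $t\le b$, the update is truncated, and $g_+\ne0$, then $d_+$ is a descent direction with $t_+\le b$.*

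*Proof.* We have $|v^Tz|\le b\sin\psi$, $\cos\psi>0$, and $1+b^2=2\eta b$. If $\xi>0$, then
$$\xi(\sin\psi+b\cos\psi)\le\frac{(b\sin\psi-\cos\psi)(\sin\psi+b\cos\psi)}{\eta}\le\frac{1+b^2}{2\eta}=b,$$
because the squares of the two factors sum to $1+b^2$. If $\xi\le0$, then similarly
$$|\xi|(\sin\psi-b\cos\psi)\le\frac{(b\sin\psi+\cos\psi)\,|\sin\psi-b\cos\psi|}{\eta}\le b.$$
In both cases $|\xi|\sin\psi\le b(1-\xi\cos\psi)$.

It remains to check that $1-\xi\cos\psi>0$. This is clear if $\xi\le0$. If $\xi>0$, then $\sin\psi>0$, and it follows from the inequality just proved. □

**Theorem 4.** *Let $f\in\mathcal F_{m,L}$ with $\kappa\le\kappa^*(\eta)$. For all positive step sizes, formula (8) gives $g_k^Td_k<0$ as long as $g_k\ne0$. If the steps satisfy (4), then, with $f^*=\min f$,*
$$f(x_{k+2})-f^*\le\Big(1-\frac{\rho(1-\sigma)}{16\kappa(1+K/\eta)^2}\Big)\big(f(x_k)-f^*\big). \tag{17}$$

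*Proof.* If $\Lambda\le c$, descent follows inductively from Lemma 2(a) and (b). If $\Lambda\le\eta b$, then Lemmas 2(a) and 3 show inductively that every direction is a descent direction with tangent at most $b$.

Put $\delta_k=f(x_k)-f(x_{k+1})$. By [16, Theorem 2.1.5] and the first Wolfe condition,
$$\|y_k\|^2\le2L\big(f(x_{k+1})-f(x_k)-g_k^Ts_k\big)\le2L\delta_k/\rho.$$
Thus $\|y_k\|\ge\|g_k\|/4$ implies $\delta_k\ge\rho\|g_k\|^2/(32L)$.

Otherwise $\|g_{k+1}\|\ge\frac34\|g_k\|$ and $\|y_k\|\le\frac13\|g_{k+1}\|$. Since $|\theta_{k+1}|<1$, identity (9) gives $-g_{k+1}^Td_{k+1}\ge\frac23\|g_{k+1}\|^2$. The Wolfe conditions, Lipschitz continuity, and Lemma 2(c) now yield
$$\delta_{k+1}\ge\frac{\rho(1-\sigma)(g_{k+1}^Td_{k+1})^2}{L\|d_{k+1}\|^2}\ge\frac{\rho(1-\sigma)\|g_k\|^2}{4L(1+K/\eta)^2}.$$
In either case, (17) follows from $\|g_k\|^2\ge2m(f(x_k)-f^*)$. □

We now show that the threshold cannot be raised. Failure occurs after a step that reduces the gradient by a large factor, because the third term then remains comparable to the new gradient. Define
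$$q(t,w)=(\eta+1)w^2-tw+\eta,\qquad h(t,w)=\frac{t-w}{q(t,w)}. \tag{18}$$
Completing the square gives
$$q(t,w)=(\eta+1)\Big(w-\frac{t}{2(\eta+1)}\Big)^2+\frac{c^2-t^2}{4(\eta+1)}. \tag{19}$$

**Lemma 5.** *Consider a family of updates in the plane. Let $e$ be the unit vector with $e\perp g$ and $e^Td>0$, and let $g_+$ point along $\cos\psi\,g/\|g\|+\sin\psi\,e$. Suppose that*
$$t\to\bar t,\qquad \psi\to\operatorname{arccot}w,\qquad \|g_+\|/\|g\|\to0,\qquad\text{where }0<w<\bar t.$$
*Then $\tau\to0$ and the updates are eventually truncated. If $q(\bar t,w)>0$, then $d_+$ is eventually a descent direction and $t_+\to h(\bar t,w)$. If $q(\bar t,w)<0$, then eventually $g_+^Td_+>0$.*

*Proof.* In (16) we have $R\to0$, while $\cos\psi$ has a positive limit. Hence truncation occurs and $\tau\to0$. In the limit $\xi=(\bar t\sin\psi-\cos\psi)/\eta$, so that
$$1-\xi\cos\psi=\frac{\sin^2\psi}{\eta}\,q(\bar t,w),\qquad |\xi|\sin\psi=\frac{\sin^2\psi}{\eta}\,(\bar t-w).\qquad\square$$

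To realize prescribed gradients, we use the following result. It is [14, Theorem 4], with the inequalities for $(i,j)$ and $(j,i)$ combined.

**Lemma 6** (see [14]). *Let $mL=1$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients, and values of a function in $\mathcal F_{m,L}$ if and only if, for all $i<j$,*
$$|E_{ij}|\le S_\Lambda(x_j-x_i,\;g_j-g_i), \tag{20}$$
*where*
$$E_{ij}=f_j-f_i-\tfrac12(g_i+g_j)^T(x_j-x_i),\qquad S_\Lambda(s,y)=\frac{2\sqrt{1+\Lambda^2}\,s^Ty-\|s\|^2-\|y\|^2}{4\Lambda}.$$

For $(s,y)\ne0$, the quantity $S_\Lambda(s,y)$ is strictly increasing in $\Lambda$. Indeed, its derivative is $(\|s\|^2+\|y\|^2-2s^Ty/K)/(4\Lambda^2)>0$.

**Theorem 7.** *Let $L/m>\kappa^*(\eta)$, $n\ge2$, $0<\rho<1/2$, and $\rho<\sigma<1$. There are a $C^\infty$ function $f\in\mathcal F_{m,L}$ on $\mathbb R^n$, an index $N$, and a nonempty open set of starting points from which $N$ strong Wolfe steps of BZAU+ lead to $g_N^Td_N>0$.*

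*Proof.* Scaling $f$, we may assume $mL=1$. We first work in the plane. Fix $\lambda\in(\Lambda^*,\Lambda)$ and put $K'=\sqrt{1+\lambda^2}$. The proof has four parts.

*Part 1. The tangents.* For $b<t\le c$, put
$$w(t)=\frac{t^2-1}{2t(\eta+1)}.$$
Then $0<w(t)<t/(2(\eta+1))$. By (19), $q(t,\cdot)>0$ on $[0,w(t)]$. Substitution gives
$$h(t,w(t))-t=\frac{(t^2+1)^2-4\eta^2t^2}{4t(\eta+1)\,q(t,w(t))}>0. \tag{21}$$

Start with $\bar t_1=\lambda/\eta\in(b,\lambda]$. While $\bar t_k\le c$, define
$$\bar t_{k+1}=\min\{h(\bar t_k,w(\bar t_k)),\lambda\}.$$
Since $h(\bar t_k,0)=\bar t_k/\eta<\bar t_{k+1}$, some $w_k\in(0,w(\bar t_k)]$ satisfies $h(\bar t_k,w_k)=\bar t_{k+1}$.

The increment (21) is bounded away from zero on $[\bar t_1,c]$, and $\lambda>c$. Hence the process ends at an index $N-1\ge1$ with $c<\bar t_{N-1}\le\lambda$. Put $w_{N-1}=\bar t_{N-1}/(2(\eta+1))$. Then $q(\bar t_{N-1},w_{N-1})<0$ by (19).

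*Part 2. The data.* Take $g_0=(-1,0)$ and $g_1=(0,\lambda)$. Formula (8) gives $d_1=\lambda(\bar t_1,-1)$, whose tangent is $\bar t_1$.

For $1\le k<N$, choose $g_{k+1}$ of length $\epsilon\|g_k\|$ in the direction specified in Lemma 5, with $\psi=\operatorname{arccot}w_k$. By induction, for small $\epsilon>0$ the vectors $d_1,\dots,d_{N-1}$ are descent directions, their tangents tend to $\bar t_k$ as $\epsilon\to0$, and $g_N^Td_N>0$.

Put $x_0=0$ and $s_0=(K',0)$. For $1\le k<N$, let $s_k$ be the positive multiple of $d_k$ with
$$g_k^Ts_k=-a_k\|g_k\|^2,\qquad a_k=\frac{K'-\sqrt{\lambda^2-\bar t_k^{\,2}}}{1+\bar t_k^{\,2}}>0. \tag{22}$$
Note that $(1+\bar t_k^{\,2})a_k^2-2K'a_k+1=0$. Finally, put $x_{k+1}=x_k+s_k$, $f_0=0$, and
$$f_{k+1}=f_k+\tfrac12(g_k+g_{k+1})^Ts_k. \tag{23}$$

*Part 3. Interpolation.* We verify (20) with $\lambda$ in place of $\Lambda$, in the limit $\epsilon\to0$.

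For $(i,j)=(0,1)$, both sides are zero.

For $1\le i<j\le N$, we have $x_j-x_i=s_i+o(\|g_i\|)$ and $g_j=o(\|g_i\|)$. After division by $\|g_i\|^2$, the left side tends to zero and the right side tends to
$$\frac{2K'a_i-(1+\bar t_i^{\,2})a_i^2-1}{4\lambda}=0.$$

For $i=0$ and $j\ge2$, write $a=a_1$ and $t=\bar t_1$. Then
$$x_j-x_0\to(K'+a\lambda t,\,-a\lambda),\qquad g_j-g_0\to(1,0),\qquad f_j\to-\tfrac12(K'+a\lambda^2).$$
Using (22), we obtain
$$|E_{0j}|\to\frac{a\lambda}{2}(\lambda-t),\qquad S_\lambda\to\frac\lambda4\big(1-a^2(1+t^2)\big)=\frac{a\lambda}2\sqrt{\lambda^2-t^2}.$$
The first limit is at most the second because $0\le t\le\lambda$.

Replacing $\lambda$ by $\Lambda$ makes all these limiting inequalities strict. So (20) holds for small $\epsilon$, and Lemma 6 gives an interpolating function in $\mathcal F_{m,L}$.

*Part 4. Line search and smoothing.* The first step has $\tau=0$, and the others have $\tau\to0$. By (23), each step satisfies
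$$\frac{f_k-f_{k+1}}{-g_k^Ts_k}=\frac{1-\tau}{2}. \tag{24}$$
Thus (4) and (5) hold strictly for small $\epsilon$.

For $n>2$, add $m/2$ times the squared norm of the remaining variables. Convolution with a smooth probability density of small support gives a $C^\infty$ member of $\mathcal F_{m,L}$ that is close to the function in $C^1$ on compact sets. With fixed step sizes, the finite run depends continuously on the function and the starting point, since all $D_k$ are positive. All the strict inequalities therefore persist. □

For $\eta=1$, no special function is needed.

**Theorem 8.** *Let $\eta=1$, $\mu>1$, $0<\rho<1/2$, and $\rho<\sigma<1$. Let $f(x)=\frac12x^TAx$, where $A$ is any symmetric positive definite matrix with condition number greater than $17+12\sqrt2$. From a nonempty open set of starting points, three strong Wolfe steps of BZAU+ lead to $g_3^Td_3>0$.*

*Proof.* By continuity, it suffices to find one run with strict inequalities. Restrict to the plane of two extreme eigenvectors and scale so that $\det A=1$.

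Let $\varphi(v)$ be the tangent of the angle between $v$ and $Av$, and put $r(v)=\|Av\|^2/\|v\|^2$. If $J$ is a quarter turn, then $AJA=J$. A nonzero vector $v'$ conjugate to $v$ is a multiple of $JAv$. Consequently,
$$\varphi(v')=\varphi(v),\qquad r(v')=1/r(v). \tag{25}$$
The maximum of $\varphi$ is $\Lambda>c=2\sqrt2$. We may therefore choose $x_0$ so that $d_0=-g_0$ satisfies $\varphi(d_0)>c$ and $r(d_0)\ne1$.

*Part 1. A perturbation formula.* Consider a direction $d$ normalized by $g^Td=-1$. A superscript $0$ denotes quantities obtained with the exact step $\alpha^0=1/d^TAd$. Suppose that
$$\chi=(g_+^0)^Ty^0/\|y^0\|^2>0.$$
The step $\alpha=(1+\tau)\alpha^0$ gives $g_+^Td=\tau$. For small $\tau$ the update is not truncated, and
$$d_+^Ty=\frac{(\tau-\mu|\tau|)\,g_+^Ty-\tau\|y\|^2}{1+\mu|\tau|}. \tag{26}$$

Thus $d_+^0$ is conjugate to $d$, and the exact step $\alpha_+^0$ along it reaches the origin. Since $g_+^0$ is parallel to $Jd$,
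$$\alpha_+^0=\frac{(g_+^0)^TA^{-1}g_+^0}{\|g_+^0\|^2}=\frac{d^TAd}{\|d\|^2},\qquad \frac{\alpha^0_+}{\alpha^0}\,\|y^0\|^2=r(d).$$
A step $\alpha_+=\alpha_+^0+O(\tau)$ along $d_+$ produces a gradient $g_{++}=O(\tau)$ with $g_{++}^Td=\tau+(\alpha_+/\alpha)\,d_+^Ty$. By (26),
$$g_{++}^Td=\tau\big(1-r(d)\big)-r(d)\,\chi\,(\mu|\tau|-\tau)+O(\tau^2). \tag{27}$$

*Part 2. The first step.* At $x_0$ we have $\chi>0$, because $g_1^0\ne0$ and $g_1^0\perp g_0$. Choose a small $\tau_0$ with $\tau_0(1-r(d_0))<0$, and take the first step with $\tau=\tau_0$.

Let $g_2^0$ be the gradient after an exact step along the resulting $d_1$. By (27), $g_2^0=O(\tau_0)$ and $(g_2^0)^Td_0<0$. As $\tau_0\to0$, the direction of $g_2^0$ tends to the unit vector $v$ with $v\perp d_1^0$ and $v^Td_0<0$. Since $d_1^0=-g_1^0+\beta d_0$ with $\beta>0$, we also have $v^Tg_1^0<0$.

Hence $(g_2^0)^Tg_1<0$ for small $\tau_0$. The value $\chi_1$ of $\chi$ at $(x_1,d_1)$ is therefore positive and tends to zero with $\tau_0$. By (25), we can fix $\tau_0$ so small that
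$$\varphi(d_1)>c,\qquad |1-r(d_1)|>(\mu+1)\,r(d_1)\,\chi_1. \tag{28}$$

*Part 3. The next two steps.* Take the second step with a small $\tau=\tau_1$ such that $\tau_1(1-r(d_1))>0$. By (28), expression (27) is then positive.

At $\tau_1=0$, the direction $d_2^0$ points to the origin and has tangent $\bar t=\varphi(d_1)>c$. Its component orthogonal to $g_2^0$ is a positive multiple of $d_1$. Put $w=\bar t/4$, so that $q(\bar t,w)<0$, and put
$$v'=w\,\frac{g_2^0}{\|g_2^0\|}+\frac{d_1}{\|d_1\|}.$$
We have $Ad_2^0\perp d_1$ and $(v')^Td_1>0$. So the line $g_2+\mathbb R\,Ad_2$ meets $\mathbb Rv'$ transversally, at a step within $O(\tau_1)$ of the exact step along $d_2^0$. Take this as the third step.

By (27), $g_3$ is a positive multiple of $v'$, and it tends to zero with $\tau_1$. Lemma 5 gives $g_3^Td_3>0$. All three values of $\tau$ can be made arbitrarily small, and (24) holds on quadratics. Thus the strong Wolfe conditions hold strictly. □

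*Remark 9.* Take $\eta=1$ and replace $D$ by $d^Ty$. This gives the three-term HS direction of [9], with only its first coefficient truncated. Inequality (15), Lemma 2(a), and the proof of Theorem 7 still apply. For that variant too, descent is guaranteed below $17+12\sqrt2$ and can fail above it.

## 5. Global Convergence for Nonconvex Functions

*Assumptions* (as in [12]). (A1) The set $\{x:f(x)\le f(x_0)\}$ is bounded. (A2) The gradient is $L$-Lipschitz on an open convex set containing it.

A natural response to Theorem 7 is to restart with $-g_k$ whenever $d_k$ is not a descent direction. In the next example that safeguard is never activated. The iterates approach a square and turn each corner by a truncated update.

**Theorem 10.** *For all $1\le\eta<\mu$ and $0<\rho<\sigma<1$, there are a function $f\in C^\infty(\mathbb R^3)$ satisfying (A1) and (A2) and an infinite run of BZAU+ with strong Wolfe steps such that*
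$$g_k^Td_k<0\ \text{ for all }k,\qquad \inf_k\|g_k\|>0.$$

*Proof.* Put
$$p(\tau)=\frac{\tau}{\eta+(\mu+1)\tau}.$$
For $\tau>0$ this equals $\theta/(1+\theta)$. Fix $\tau_*\in(0,\sigma)$, and put $p_*=p(\tau_*)<1/2$ and $\omega=\frac23+\frac12p_*<1$. Choose $\nu>0$ so that
$$\frac{9}{16\nu}+\frac{1+3\omega}{8}=1+\eta+(\mu+1)\tau_*. \tag{29}$$

*Part 1. The points.* Let $Q(\xi_1,\xi_2,\xi_3)=(-\xi_2,\xi_1,-\xi_3)$. This map is orthogonal, and $Q^4=I$. Put $z=(0,1,-1)$. For small $\epsilon$, define
$$V=\big(-\tfrac12,-\tfrac12,\epsilon\big),\qquad u=\big(1,0,-\tfrac32\epsilon\big)+(1-\omega)\nu\epsilon^2z,\qquad v=u-\nu\epsilon^2z,\qquad B=V+\omega u.$$
Then
$$B(\epsilon)+(1-\omega)v(\epsilon)=QV(\epsilon/2). \tag{30}$$

The gradient at $B$ will be
$$H=z-\frac{z^Tu}{\|u\|^2}\,u.$$
It satisfies $H^Tu=0$, $H(0)=z$, and $H^Tv=-\nu\epsilon^2\|H\|^2$. Moreover, $v$ is a positive multiple of $u-\gamma H$, where
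$$\gamma=\frac{\nu\epsilon^2}{1-\nu\epsilon^2z^Tu/\|u\|^2}.$$

*Part 2. The gradient at a corner.* The data of the preceding side are $H^-=Q^{-1}H(2\epsilon)$ and $v^-=Q^{-1}v(2\epsilon)$. Explicitly,
$$H^-(0)=(1,0,1),\qquad v^-=(0,-1,3\epsilon)-4\omega\nu\epsilon^2(1,0,1).$$
It follows that
$$u^Tv^-=-\big(\tfrac92+(1+3\omega)\nu\big)\epsilon^2+O(\epsilon^3),\qquad (H^-)^Tv^-=-8\nu\epsilon^2+O(\epsilon^3).$$
Thus $E(\epsilon)=u^Tv^-/((H^-)^Tv^-)$ is smooth at zero, and $E(0)$ is the number in (29).

We seek the gradient at $V$ in the form $G=p(\tau)H^--\zeta u$, where the scalars $\tau$ and $\zeta$ solve
$$\zeta E(\epsilon)-p(\tau)=\tau,\qquad \eta\,G^Tu+\gamma\,H^T(H-G)=0. \tag{31}$$
At $\epsilon=0$, the second equation says $\zeta=p(\tau)$. The first then becomes
$$p(\tau)\big[E(0)-1-\eta-(\mu+1)\tau\big]=0,$$
which has a simple root at $\tau_*$. The implicit function theorem gives smooth solutions $\tau(\epsilon)$ and $\zeta(\epsilon)$, with $\tau(0)=\tau_*$, $\zeta(0)=p_*$, and $G(0)=(0,0,p_*)$.

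*Part 3. The recursion.* Let $\epsilon>0$ be small. Suppose the method arrives at $V$ along $v^-$, with old gradient $H^-$ and new gradient $G$. The first equation in (31) says that the ratio (12) equals $\tau(\epsilon)$. The update is truncated, since $G^T(G-H^-)\to p_*(p_*-1)<0$. The new direction is
$$-(1+\theta)G+\theta H^-=(1+\theta)\zeta u,$$
a positive multiple of $u$. Since $H^T(H-G)\to2+p_*>0$, the second equation in (31) gives $G^Tu<0$ and $G^Tu=O(\epsilon^2)$.

On arrival at $B$ we have $\tau=0$, and the update is not truncated. By (31), the new direction is
$$-H+\frac{H^T(H-G)}{-\eta\,G^Tu}\,u=-H+\frac u\gamma.$$
This is a positive multiple of $v$, and $H^Tv<0$ with $H^Tv=O(\epsilon^2)$. By (30), the construction now repeats with $\epsilon/2$, transformed by $Q$.

*Part 4. The function.* Let $\Gamma(\epsilon)$ be a smooth curve whose third coordinate has nonzero derivative at zero, and let $P(\epsilon)$ be a smooth vector function. Near $\Gamma(0)$, define $\epsilon(x)$ by matching the third coordinates of $x$ and $\Gamma(\epsilon)$. The smooth function
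$$\Phi(x)=\int_0^{\epsilon(x)}P(s)^T\Gamma'(s)\,ds+P(\epsilon(x))^T\big(x-\Gamma(\epsilon(x))\big)$$
satisfies $\nabla\Phi(\Gamma(\epsilon))=P(\epsilon)$.

Apply this to $(V,G)$ and $(B,H)$, noting that $V'(0)=(0,0,1)$ and $B'(0)=(0,0,-\frac34p_*)$. Transport the two functions by the powers of $Q$. This defines $f$ on small disjoint balls about the eight points $Q^jV(0)$ and $Q^jB(0)$, with
$$f(V(\epsilon))=p_*\epsilon+O(\epsilon^2),\qquad f(B(\epsilon))=\tfrac34p_*\epsilon+O(\epsilon^2),\qquad f(QV(\epsilon/2))=\tfrac12p_*\epsilon+O(\epsilon^2). \tag{32}$$

For a small $\epsilon_0>0$, put $\epsilon_j=2^{-j}\epsilon_0$ and
$$x_{2j}=Q^jV(\epsilon_j)\quad(j\ge1),\qquad x_{2j+1}=Q^jB(\epsilon_j)\quad(j\ge0).$$
By (32), each step from $x_1$ onward decreases $f$ by $\frac14p_*\epsilon_j+O(\epsilon_j^2)$, whereas $|g_k^Ts_k|=O(\epsilon_j^2)$. The first Wolfe condition therefore holds. Condition (5) holds because $\tau$ is zero or close to $\tau_*$.

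It remains to start with steepest descent. Evaluating all quantities at $\epsilon_0$, put
$$x_0=B-\frac\omega2u,\qquad g_0=-\frac{\gamma\|H\|^2}{\eta\|u\|^2}\,u.$$
Near $x_0$, define $f(x)=1+g_0^T(x-x_0)$. This point lies away from the eight balls if their radii and $\epsilon_0$ are small. The step to $x_1$ has $\tau=0$ and satisfies (4), and (8) gives $d_1=-H+u/\gamma$, as required.

Finally, use smooth cutoff functions to join the nine local functions to $\|x\|^2$. The result has bounded level sets and a globally Lipschitz gradient. No $g_k$ vanishes, and $\|g_k\|$ tends to $p_*$ along even indices and to $\sqrt2$ along odd indices. □

At the corners of this example, $g_k^Td_k/\|g_k\|^2\to0$. Excluding this behavior restores convergence, by the argument of Gilbert and Nocedal [5].

**Theorem 11.** *Assume (A1) and (A2), and fix $\delta\in(0,1]$. Modify Step 2 by setting $d_k=-g_k$ whenever (8) violates $g_k^Td_k\le-\delta\|g_k\|^2$. Then every infinite run satisfies $\liminf\|g_k\|=0$.*

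*Proof.* Otherwise $0<\epsilon\le\|g_k\|\le M$ for all $k$. Zoutendijk's condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$ [12, Lemma 1] gives $\|d_k\|\to\infty$. So only finitely many restarts occur.

For large $k$ we therefore have $d_k=\beta_k^+d_{k-1}+r_k$, where
$$\|r_k\|\le3M,\qquad 0\le\beta_k^+\le C\|s_{k-1}\|,\qquad C=\frac{ML}{\eta\delta\epsilon^2}.$$
Hence the unit vectors $u_k=d_k/\|d_k\|$ satisfy $u_k-u_{k-1}\to0$.

Let $\Delta$ be the diameter of the level set, and fix an integer $N\ge4C\Delta$. For large $k$, we have $u_i^Tu_k\ge1/2$ whenever $k\le i<k+N$. Thus $\sum_{i=k}^{k+N-1}\|s_i\|\le2\Delta$, and the arithmetic–geometric mean inequality gives
$$\prod_{i=k+1}^{k+N}\beta_i^+\le(2C\Delta/N)^N\le\tfrac12.$$
Since the $\beta_i^+$ are bounded, $\|d_{k+N}\|\le\frac12\|d_k\|+C'$ for a constant $C'$. The directions are then bounded, a contradiction. □

## 6. Numerical Values of the Threshold

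Table 1 evaluates (11). The ratio $\eta b/c=b/(2\sqrt{1+1/\eta})$ increases with $\eta$, so the two branches meet once, at $\eta\approx1.49$. For large $\eta$ we have $\kappa^*(\eta)\sim16\eta^4$.

Table 1: Largest condition number with guaranteed descent (rounded).

| $\eta$ | $c$ | $\eta b$ | $\kappa^*(\eta)$ |
|---|---|---|---|
| 1 | 2.828 | 1.000 | 33.97 |
| 1.25 | 3.354 | 2.500 | 46.98 |
| 2 | 4.899 | 7.464 | 224.8 |
| 5 | 10.95 | 49.49 | 9801 |
| 10 | 20.98 | 199.5 | 159201 |

The experiments in [12] use $(\eta,\mu,\rho,\sigma)=(1,2,0.1,0.5)$. Theorems 4, 7, 8, and 10 all apply to these values.

## 7. Conclusion

Truncating one coefficient of the BZAU direction limits its descent guarantee on uniformly convex functions to the range $\kappa\le\kappa^*(\eta)$. For $\rho<1/2$, this range cannot be enlarged by increasing $\mu$ or by reducing the positive tolerance $\sigma$. On nonconvex functions, descent at every iteration does not imply convergence, while a sufficient descent safeguard does. We have not determined the threshold restricted to quadratics when $\eta>1$, or whether Theorem 10 holds in two variables for all Wolfe constants.
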